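# When does hardness cancel? Quotients of homomorphism counts are #P-hard or reduce to deciding homomorphisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dividing one homomorphism count by another gives many natural quantities. Examples are the number of 4-colourings of a graph per 3-colouring, and the probability that a random homomorphism to a fixed structure is surjective. In both, the numerator and the denominator are *template parameters* in the sense of Chen (2017): rational linear combinations of functions $\mathrm{Hom}(\cdot,\mathbf B)$, where the *templates* $\mathbf B$ are fixed finite relational structures. Chen showed that hardness never cancels in such a combination. Once like terms are collected, the combination is as hard as each of its terms.

This article asks what happens under division, where hardness does cancel. The quotient $\mathrm{Hom}(\cdot,\mathbf B\times\mathbf C)/\mathrm{Hom}(\cdot,\mathbf C)$ is no harder than $\mathrm{Hom}(\cdot,\mathbf B)$, whatever $\mathbf C$ is. There are also easy quotients of hard functions whose templates have no nontrivial common factor.

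We classify all quotients $f/g$ of template parameters. Computing $f(\mathbf A)/g(\mathbf A)$ on inputs with $g(\mathbf A)\ne0$ is either #P-hard, or possible in polynomial time with oracles that decide the existence of homomorphisms to the templates of $g$. The criterion is decidable. When these decision problems are in P, this is a dichotomy between polynomial time and #P-hardness. Its case $g=1$ gives the dichotomies of Bulatov, of Dyer and Richerby, and of Chen. When $g=\mathrm{Hom}(\cdot,\mathbf C)$ and a zero denominator must be reported, the problem is #P-hard or equivalent to deciding homomorphisms to $\mathbf C$. For connected non-bipartite graphs $\mathbf B,\mathbf C$ the criterion is explicit: $\mathrm{Hom}(\cdot,\mathbf B)/\mathrm{Hom}(\cdot,\mathbf C)$ is #P-hard unless the two graphs have isomorphic uniform blow-ups.

## 1 Preliminaries

### 1.1 Structures and template parameters

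Signatures are finite and relational, with positive arities. Structures are finite and may be empty. The universe of $\mathbf A$ is $A$, and $\mathrm{Hom}(\mathbf A,\mathbf B)$ is the number of homomorphisms from $\mathbf A$ to $\mathbf B$. We write $\mathbf A+\mathbf B$ for the disjoint union, $j\mathbf A$ for the disjoint union of $j$ copies of $\mathbf A$, and $\mathbf A\times\mathbf B$ for the direct product.

A subset of a product carries the induced structure. When $\{0,1\}$ or $\{0,1,2\}$ is a factor of a product, all of its relations are full. When elements of a structure are identified, each relation is replaced by its image.

A *template parameter* is a finite rational linear combination of functions $\mathrm{Hom}(\cdot,\mathbf B)$. It has a unique expression with nonzero coefficients and pairwise non-isomorphic templates [7, Theorem 3.1]. We call these templates its *constituents*. Since $\mathrm{Hom}(\cdot,\mathbf B)\,\mathrm{Hom}(\cdot,\mathbf C)=\mathrm{Hom}(\cdot,\mathbf B\times\mathbf C)$, template parameters form a ring.

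### 1.2 Computational problems

- For a structure $\mathbf C$, the problem $\mathsf{CSP}(\mathbf C)$ asks whether a given structure has a homomorphism to $\mathbf C$.
- For template parameters $f,g$, the problem $\mathsf{QUOT}(f,g)$ asks for the rational number $f(\mathbf A)/g(\mathbf A)$, given a structure $\mathbf A$ with the promise that $g(\mathbf A)\neq0$.

All reductions are polynomial-time Turing reductions. A reduction to a promise problem may only make queries that satisfy the promise.

The main proof uses two results from complexity theory. For a symmetric matrix $N$ indexed by $\Omega$ and a multigraph $H=(V,E)$, with loops allowed, put
$$Z_N(H)=\sum_{\xi:V\to\Omega}\ \prod_{uv\in E}N(\xi(u),\xi(v)).$$

**Theorem 1.1** (Bulatov and Grohe [5]). *If $N$ is symmetric, has positive integer entries, and has rank at least two, then computing $Z_N$ is #P-hard.*

**Theorem 1.2** (Bulatov and Dalmau [3]). *Suppose there is a homomorphism $m:\mathbf C^3\to\mathbf C$ with $m(x,x,z)=m(z,x,x)=z$ for all $x,z$. Then one can decide in polynomial time whether a given structure has a homomorphism to $\mathbf C$, and find one if so.*

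**Example 1.3.** Let $\mathbf C$ have universe $\{0,1\}$ and relations $E=\{(0,0),(0,1),(1,0)\}$ and $F=\{0,1\}^2$. Obtain $\mathbf B$ by adding an element $2$ and the single $F$-tuple $(2,2)$. On connected inputs with an $E$-tuple, both templates count independent sets, so both counts are #P-hard. Their sizes are coprime, so they share no direct factor with more than one element. Yet
$$\mathrm{Hom}(\mathbf A,\mathbf B)/\mathrm{Hom}(\mathbf A,\mathbf C)=\prod_X\bigl(1+2^{-|X|}\bigr),$$
where $X$ ranges over the connected components of $\mathbf A$ that have no $E$-tuple.

## 2 Quotients over a base

Our starting point is Chen's theorem that computing a template parameter is equivalent to counting homomorphisms to all of its constituents [7, Theorem 4.1]. That theorem is dual to one of Curticapean, Dell, and Marx [9]. Its proof adds copies of a fixed structure to the input and solves a Vandermonde system. We carry this idea over to quotients by rational interpolation, which Sinclair and Srivastava [18] used to prove the hardness of certain averages.

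We also borrow Lovász's inversion argument [15] and the telescoping product of Jerrum, Valiant, and Vazirani [12]. Pinning, Gram matrices, and Mal'tsev operations are familiar from the counting dichotomies [1, 4, 5, 10].

We will suppose that a quotient is not #P-hard, find other quotients that reduce to it, and assemble these into an algorithm. The inputs to these other quotients come equipped with some homomorphisms already. The following language keeps track of them.

**Bases and lists.** Fix a nonempty structure $\mathbf D$. An *instance over* a structure $\mathbf K$, called the *base*, is a structure $\mathbf A$ with a homomorphism $p:\mathbf A\to\mathbf K$. We call $p(a)$ the *colour* of $a$.

A *list* over $\mathbf K$ is a map $L$ from $K$ to subsets of $D$. An *$L$-solution* of $\mathbf A$ is a homomorphism $h:\mathbf A\to\mathbf D$ with $h(a)\in L(p(a))$ for all $a$. We write $Z_L(\mathbf A)$ for the number of these. A *section* of $L$ is an $L$-solution of $\mathbf K$ itself, coloured by the identity. A section $s$ provides the solution $s\circ p$ of every instance.

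An instance $\mathbf K'$ over $\mathbf K$ can serve as a new base. Instances over $\mathbf K'$ are then also instances over $\mathbf K$, and we pull lists and sections back to $\mathbf K'$ without renaming them.

Each $Z_L$ is multiplicative over disjoint unions and equals $1$ on the empty instance. By Dedekind's lemma on characters, distinct functions with these two properties are linearly independent.

**Supports.** Let $(L_i)_{i\in I}$ be a finite family of lists over $\mathbf K$, and write $Z_i=Z_{L_i}$. The *support* of an instance is $\operatorname{supp}(\mathbf A)=\{i:Z_i(\mathbf A)>0\}$. For $S\subseteq I$, put
$$\mathbf K_S=\{(k,(d_i)_{i\in S}) : d_i\in L_i(k)\text{ for all }i\in S\}\subseteq\mathbf K\times\mathbf D^S .$$
For a single list $L$ we write $\mathbf K_L$. An instance over $\mathbf K_S$ is an instance over $\mathbf K$ together with an $L_i$-solution for each $i\in S$. To supply these solutions is to *lift* the instance to $\mathbf K_S$.

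A set $S$ is *closed* if it is the support of some instance. That instance maps to $\mathbf K_S$, so $S$ is closed exactly when $\operatorname{supp}(\mathbf K_S)=S$. For an expression $f=\sum_i\alpha_iZ_i$, we write $f_S=\sum_{i\in S}\alpha_iZ_i$.

**Pins.** Let $\mathbf K^\bullet=\mathbf K\times\{0,1\}$. An instance over $\mathbf K^\bullet$ is a pair $(\mathbf A,P)$, where $\mathbf A$ is an instance over $\mathbf K$ and $P\subseteq A$ is an arbitrary set of *marked* elements. For a section $s$ of $L$, define
$$L^s(k,0)=L(k),\qquad L^s(k,1)=\{s(k)\}.$$
The $L^s$-solutions are the $L$-solutions that agree with $s\circ p$ on $P$. Likewise, an instance over $\mathbf K^{\bullet\bullet}$ is a triple $(\mathbf A,P,W)$. For sections $s,t$, the list $L^{s,t}$ requires agreement with $s\circ p$ on $P$ and with $t\circ p$ on $W$.

**Lemma 2.1.**

(a) *Let $s,r$ be sections of $L$ with $Z_{L^s}=Z_{L^r}$. Then $\mathbf K_L$ has an $L$-solution $\alpha$ such that each $\alpha(k,\cdot)$ is a permutation of $L(k)$ sending $s(k)$ to $r(k)$.*

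(b) *It is decidable whether a rational polynomial in given functions $Z_i$ vanishes on all instances over a given base.*

**Proof.** Apply Möbius inversion over the partitions of an instance that refine its colour classes. This expresses the number of solutions that are injective on each colour class in terms of the numbers of solutions of the quotient instances.

For (a), use the instance $\mathbf K_L$ with the elements $(k,s(k))$ marked. An element of a quotient is marked when one of its preimages is. The $L^s$-solution $(k,d)\mapsto d$ is injective on colour classes, so some $L^r$-solution is too.

For (b), each monomial counts the colour-preserving homomorphisms to a structure of the form $\mathbf K_S$, with lists repeated as needed. If two such structures define the same function, the inversion gives injective colour-preserving homomorphisms in both directions. They are then isomorphic over $\mathbf K$. The converse is clear. We can therefore collect equal monomials and apply linear independence. $\Box$

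From here through Section 5, fix a promise problem $\mathcal O$ that is **not #P-hard**. A problem is *accessible* if it reduces to $\mathcal O$. A quotient is accessible over a base if evaluating it on instances over that base, where its denominator is nonzero, is accessible. Statements that do not involve accessibility do not depend on $\mathcal O$.

For $i,j\in S$, write $i\sim_S j$ if $Z_i/Z_j$ is accessible over $\mathbf K_S$. This is an equivalence relation on $S$.

**Lemma 2.2.** *Let $f=\sum_i\alpha_iZ_i$ and $g=\sum_i\beta_iZ_i$, with $f/g$ accessible over $\mathbf K$. Let $S$ be closed, with $g_S$ not identically zero over $\mathbf K_S$. Then every class $\lambda$ of $\sim_S$ satisfies $f_\lambda g_S=f_Sg_\lambda$ over $\mathbf K_S$.*

**Proof.** Over $\mathbf K_S$, the functions $Z_i$ with $i\in S$ are positive. The multiplicative group $\Gamma$ that they generate is finitely generated and torsion-free. Hence $\mathbb Q[\Gamma]$ is a Laurent polynomial ring, and so a unique factorization domain. By linear independence, we may regard it as a ring of functions.

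If $f_S=0$, then each $f_\lambda=0$, because equal functions lie in the same class. Otherwise, write $f_S/g_S=u/w$ with $u,w\in\mathbb Q[\Gamma]$ coprime and with $w$ having constant term $1$. Let $X\subseteq\Gamma$ be the set of monomials of $u$ and $w$. We show that each member of $X$ is accessible over $\mathbf K_S$.

Choose an instance $\mathbf G$ over $\mathbf K_S$ that has $\mathbf K_S$ as a summand, and on which distinct members of $XX\cup\{Z_i:i\in S\}$ take distinct values. To obtain it, take $\mathbf K_S$ and one distinguishing instance for each pair. Add them with positive multiplicities that avoid finitely many hyperplanes.

Let $\mathbf A$ be an instance over $\mathbf K_S$. For $j\ge1$, the support of $\mathbf A+j\mathbf G$ is exactly $S$. Since $1\le Z_i(\mathbf A)\le|D|^{|A|}$ for $i\in S$, one monomial dominates $g_S(\mathbf A+j\mathbf G)$ once $j$ exceeds a constant multiple of $|A|+1$. So we may query $\rho_j=(f/g)(\mathbf A+j\mathbf G)$ for $|X|^2$ consecutive such values of $j$. Now solve the linear system
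$$u'(j\mathbf G)=\rho_j\,w'(j\mathbf G).$$
The unknown polynomials $u',w'$ use only the monomials of $u,w$ respectively, and $w'$ has constant term $1$.

Let $u^{\mathbf A},w^{\mathbf A}$ be the images of $u,w$ under the ring automorphism $\gamma\mapsto\gamma(\mathbf A)\gamma$. They are coprime and solve the system. For any solution, $u'w^{\mathbf A}-u^{\mathbf A}w'$ vanishes at all the chosen $j\mathbf G$, so it is zero by Vandermonde's determinant. Hence $(u',w')=(eu^{\mathbf A},ew^{\mathbf A})$ for some $e\in\mathbb Q[\Gamma]$. Comparing largest and smallest monomials in a lexicographic order shows that $e$ is constant, and then $e=1$. The solution is thus unique, and its coefficients reveal $\gamma(\mathbf A)$ for all $\gamma\in X$.

So $u,w\in\mathbb Q[\Gamma_0]$, where $\Gamma_0$ is the subgroup of accessible members of $\Gamma$. The classes of $\sim_S$ correspond to cosets of $\Gamma_0$. Taking the part of $wf_S=ug_S$ that lies in one coset gives $wf_\lambda=ug_\lambda$, and the lemma follows. $\Box$

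**Lemma 2.3.** *Let $L,L'$ have sections, and let $Z_L/Z_{L'}$ be accessible. For every section $t$ of $L'$, there is a section $s$ of $L$ such that $Z_{L^s}/Z_{L'^{\,t}}$ is accessible.*

**Proof.** Put $f=\sum_sZ_{L^s}$ and $g=\sum_rZ_{L'^{\,r}}$, summing over all sections. Given $(\mathbf A,P)$, form $\mathbf A+\mathbf K$ and identify each $a\in P$ with $p(a)$. The result has $f(\mathbf A,P)$ solutions for $L$ and $g(\mathbf A,P)$ solutions for $L'$. So $f/g$ is accessible.

Apply Lemma 2.2 with $S$ the whole index set. The class $\lambda$ of $L'^{\,t}$ has $g_\lambda>0$, hence $f_\lambda>0$, so it contains some $L^s$. All these lists have sections, and the sections lift any instance over $\mathbf K^\bullet$ to $(\mathbf K^\bullet)_S$. $\Box$

## 3 The source of hardness

We now study quotients in which one list is pinned in two ways. Fix a list $L$ over $\mathbf K$. For a section $s$, let $[s]$ be the set of sections $r$ with $Z_{L^r}=Z_{L^s}$.

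Given an instance $(\mathbf A,P,W)$ and a section $r$, define the vector $M_r$, indexed by the maps $w:W\to D$, by
$$M_r(w)=\#\{L^r\text{-solutions }h\text{ of }(\mathbf A,P)\text{ with }h|_W=w\}.$$
Its entry at $(r\circ p)|_W$ is positive. Two such vectors *overlap* if they are both positive in some coordinate.

**Theorem 3.1.** *Let $Z_{L^s}/Z_{L^t}$ be accessible, and let $(\mathbf A,P,W)$ be an instance. If $M_r$ overlaps $M_t$ for some $r\in[s]$, then $M_{r'}$ is proportional to $M_t$ for some $r'\in[s]$.*

The passage from $r$ to $r'$ allows for symmetry: an automorphism can make the quotient identically $1$ even when counting solutions is hard. The proof rests on the following lemma. For a multigraph $H$ with distinct distinguished vertices $v_1,v_2$, let $Z_N(H;a,b)$ be the part of the sum $Z_N(H)$ in which $\xi(v_1)=a$ and $\xi(v_2)=b$.

**Lemma 3.2.** *Let $N$ be a symmetric positive semidefinite matrix with positive integer entries, whose rows $o$ and $c$ are not proportional. Computing $Z_N(H;o,c)/Z_N(H;o,o)$ for connected $H$ is #P-hard.*

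**Proof.** We weight the vertices so that the denominator concentrates on a submatrix of rank one, and the numerator on a submatrix of larger rank.

*The two submatrices.* Let $\Omega$ index $N$. The number $N(u,u)N(v,v)/N(u,v)^2$ is at least $1$, with equality exactly when rows $u$ and $v$ are proportional. Choose a group homomorphism $\nu:\mathbb Q_{>0}\to\mathbb Z$ that is positive on those of these numbers that exceed $1$. For example, send each prime $q$ to $\lfloor C\log q\rfloor$ with $C$ large. Put
$$\delta(u,v)=\nu\bigl(N(u,u)N(v,v)/N(u,v)^2\bigr).$$
Let $\Omega_o$ index the rows proportional to row $o$. Choose positive integers $a,b$ with
$$\frac ab=\max_{u\notin\Omega_o}\frac{\delta(o,c)-\delta(u,c)}{\delta(u,o)}.$$
The maximum is positive, since $u=c$ gives $1$.

For $r\in\{o,c\}$, set $e_r(u)=a\delta(u,o)+b\delta(u,r)$. The minimizers of $e_o$ form the set $\Omega_o$. The function $e_c$ is constant on $\Omega_o$. By the choice of $a/b$, its set of minimizers $\Omega_c$ properly contains $\Omega_o$.

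Given a multigraph $H_0$ with $n\ge1$ vertices and $m$ edges, let $z_r$ be its partition function for the principal submatrix on $\Omega_r$. Computing $z_c$ is #P-hard by Theorem 1.1. The submatrix on $\Omega_o$ has rank one, so $z_o$ factors over the vertices and can be computed in polynomial time. We compute $z_c$ using the oracle.

*Interpolation.* For $j,\ell\ge1$, add new vertices $v_1,v_2$ to $H_0$. Give each old vertex $2aj$ edges to $v_1$, $2bj$ edges to $v_2$, and $\ell$ loops. Call the result $H_{j,\ell}$. For an assignment $\xi$ of $H_0$, let $\mathrm{wt}(\xi)$ be its term in $Z_N(H_0)$, and put
$$x_r(\xi)=\prod_vN(\xi(v),o)^{2a}N(\xi(v),r)^{2b},\qquad y(\xi)=\prod_vN(\xi(v),\xi(v)).$$
In the rational group ring of $\mathbb Q_{>0}^2$, define $\Phi_r=\sum_\xi\mathrm{wt}(\xi)\,[x_r(\xi),y(\xi)]$. The character $\varphi_{j,\ell}[x,y]=x^jy^\ell$ sends $\Phi_r$ to $Z_N(H_{j,\ell};o,r)$. The pair $(x_r(\xi),y(\xi))$ depends only on $r$ and on how often $\xi$ takes each value. So we can list a set $X$ of polynomial size that contains all these pairs.

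Let $T=|\Omega|^n(\max N)^m$ and $\tau=3T^2$. Define the character $\varphi[x,y]=\tau^{\nu(x)-(a+b)\nu(y)}$. Query $\rho_{j,\ell}=\varphi_{j,\ell}(\Phi_c)/\varphi_{j,\ell}(\Phi_o)$ for $1\le j,\ell\le|X|^2$. By linear algebra, find $\Psi_c,\Psi_o$ supported on $X$ with
$$\varphi_{j,\ell}(\Psi_c)=\rho_{j,\ell}\,\varphi_{j,\ell}(\Psi_o),\qquad\varphi(\Psi_o)=1.$$
A multiple of $(\Phi_c,\Phi_o)$ is one solution. For any solution, $\Psi_c\Phi_o-\Psi_o\Phi_c$ has at most $|X|^2$ terms and is annihilated by all these $\varphi_{j,\ell}$. Two applications of Vandermonde's determinant show that it is zero. We therefore obtain $\varphi(\Psi_c)=\varphi(\Phi_c)/\varphi(\Phi_o)$.

*Rounding.* In $\varphi(\Phi_r)$, a vertex with value $u$ contributes the exponent $a\nu(N(o,o))+b\nu(N(r,r))-e_r(u)$. After removing a known power of $\tau$, we thus know $Y_c/Y_o$, where
$$Y_r=\sum_\xi\mathrm{wt}(\xi)\,\tau^{-\sum_v(e_r(\xi(v))-\min e_r)}=z_r+\varepsilon_r,\qquad0\le\varepsilon_r\le T/\tau.$$
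Since $1\le z_r\le T$, we have
$$|z_oY_c/Y_o-z_c|=|z_o\varepsilon_c-z_c\varepsilon_o|/Y_o\le1/3.$$
Rounding gives $z_c$. All numbers used have polynomial length. $\Box$

**Proof** (Theorem 3.1). We may assume that $r=s$ and $s\ne t$. Let $\Omega$ be the set of sections of $L$. Define $N_0(a,b)=\langle M_a,M_b\rangle$ and $N=N_0^{|\Omega|}$. The matrix $N_0$ is nonnegative and positive semidefinite, with positive diagonal. Hence $N$ is block diagonal with positive blocks, and $s,t$ lie in one block $\Omega_0$. Since $N$ and $N_0$ have the same kernel, rows $a,b$ of $N$ are proportional exactly when $M_a,M_b$ are.

We realize $N$ by instances. Given a multigraph $H$, replace each edge by a path of length $|\Omega|$. Take a copy of $\mathbf K$ for each vertex of the result. For each edge, take two copies of $\mathbf A$ identified along $W$. In the first copy, identify each $a\in P$ with $p(a)$ in the copy of $\mathbf K$ at one end of the edge. Do the same with the second copy and the other end.

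Use the copies of $\mathbf K$ at $v_1$ and $v_2$ as the two marked sets. This gives an instance $\mathbf A_H$ over $\mathbf K^{\bullet\bullet}$ with
$$Z_{L^{a,b}}(\mathbf A_H)=Z_N(H;a,b).$$

Consider the family of lists $L^{a,b}$ indexed by $\{s,t\}\times\Omega$, and put
$$f=\sum_{c\in\Omega}Z_{L^{s,c}},\qquad g=\sum_{c\in\Omega}Z_{L^{t,c}}.$$
Gluing the second marked set to a fresh copy of $\mathbf K$, as in Lemma 2.3, reduces $f/g$ to $Z_{L^s}/Z_{L^t}$. The set $S=\{s,t\}\times\Omega_0$ is closed, being the support of $\mathbf A_H$ when $H$ is a single edge. Let $\lambda$ be the $\sim_S$-class of $(s,s)$. It contains $(t,t)$, because we can mark the union of the two marked sets.

Suppose that $(t,c)\in\lambda$. For connected $H$, the sums $Z_N(H;t,c)$ and $Z_N(H;t,t)$ involve only the block $\Omega_0$. That block is positive, so we can lift $\mathbf A_H$ to $(\mathbf K^{\bullet\bullet})_S$ in polynomial time: assign $t$ to the undistinguished vertices of $H$ and use fixed solutions along its edges. Hence $Z_N(H;t,c)/Z_N(H;t,t)$ is accessible. By Lemma 3.2, $M_c$ is proportional to $M_t$.

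It remains to find such a $c$ in $[s]$. An instance whose first marked set is empty has full support, and on it $f_S=g_S>0$. By Lemma 2.2, $f_\lambda=g_\lambda$ on all such instances. This says that
$$\sum_{(s,c)\in\lambda}Z_{L^c}=\sum_{(t,c)\in\lambda}Z_{L^c}$$
over $\mathbf K^\bullet$. The function $Z_{L^s}$ occurs on the left. By linear independence, it equals $Z_{L^c}$ for some $(t,c)\in\lambda$. $\Box$

## 4 Finding the solutions that matter

Determining the support of an instance may be NP-hard even when the quotient is easy, because the hard part may cancel. We now show that an efficiently computable part of the support is enough.

Fix a family $(L_i)_{i\in I}$ over $\mathbf K$. For $S\subseteq I$, take the triples $(x,y,z)\in\mathbf K_S^3$ whose entries have the same colour in $K$. Identify $(x,x,z)$, $(z,x,x)$, and $(z,z,z)$ whenever $x,z$ have the same colour. The result is an instance over $\mathbf K$, and we denote its support by $S^\triangle$. Call $S$ *Mal'tsev* if $S\subseteq S^\triangle$.

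Projection shows that $S\subseteq T$ implies $S^\triangle\subseteq T^\triangle$. Unions of Mal'tsev sets are therefore Mal'tsev, and each $S$ has a largest Mal'tsev subset $U(S)$. If $S$ is closed, the diagonal map shows that $S^\triangle\subseteq S$. The set $S_0$ of indices whose lists have sections lies in every support, so it is Mal'tsev.

**Lemma 4.1.** *If $S$ is Mal'tsev, one can decide in polynomial time whether an instance lifts to $\mathbf K_S$, and find a lift if so.*

**Proof.** The solutions witnessing $S\subseteq S^\triangle$ combine into a colour-preserving homomorphism $m$ from the triples of equal colour to $\mathbf K_S$. It satisfies $m(x,x,z)=m(z,x,x)=e(z)$, where $e(z)=m(z,z,z)$. Choose $n\ge1$ with $e^n$ idempotent, and let $\mathbf Y$ be induced on the image of $e^n$. Lifting to $\mathbf K_S$ is equivalent to lifting to its retract $\mathbf Y$.

On triples of equal colour in $Y$, the operation $e^{2n-1}\circ m$ takes values in $Y$ and satisfies the identities of Theorem 1.2. On other triples $(x,y,z)$, let it return $z$ if $x=y$, and $x$ otherwise. The identities still hold. The operation preserves each colour class, and each relation of $\mathbf Y$ restricted to a fixed tuple of colours. The lifting problem uses only these relations, so Theorem 1.2 applies. $\Box$

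**Lemma 4.2.** *If $S$ is closed, then $S^\triangle$ is a union of classes of $\sim_S$.*

**Proof.** Let $i\sim_Sj$ with $j\in S^\triangle$. Write $L=L_i$, $L'=L_j$, and $\mathbf X=\mathbf K_S$. There is an $L'$-solution $m$ on the triples of equal colour with $m(x,x,z)=m(z,x,x)=m(z,z,z)$. We need such an $L$-solution.

Over $\mathbf X_{L'}$, the list $L'$ has the section $\iota(x,c)=c$. Lemma 2.3 gives a section $\theta(x,c)$ of $L$ such that $Z_{L^\theta}/Z_{L'^{\,\iota}}$ is accessible. Pass to the base
$$\mathbf G=\{(y,z,c): y,z\in X\text{ have the same colour }k\in K,\ c\in L'(k)\}.$$
Over it, $L$ has the sections $s(y,z,c)=\theta(y,c)$ and $t(y,z,c)=\theta(z,c)$. Pull the last quotient back along the two projections to $\mathbf X_{L'}$. The denominators agree, so $Z_{L^s}/Z_{L^t}$ is accessible.

Consider the instance $\mathbf G_L$ over $\mathbf G$, with
$$P=\{(\gamma,s(\gamma)):\gamma\in G\},\qquad W=\{((y,z,c),b)\in G_L:y=z\}.$$
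The solutions provided by $s$ and $t$ agree on $W$. By Theorem 3.1, $M_r$ is proportional to $M_t$ for some $r\in[s]$. Lemma 2.1(a) gives an $L^r$-solution $\alpha$ that permutes each $L(\gamma)$. By proportionality, some $L^t$-solution $\tau$ agrees with $\alpha$ on $W$.

Write $\tau_\gamma=\tau(\gamma,\cdot)$. Then $\tau_{y,z,c}$ sends $\theta(y,c)$ to $\theta(z,c)$, and $\tau_{y,y,c}$ is a permutation fixing $\theta(y,c)$. The map
$$\tau'_{y,z,c}=\tau_{y,z,c}\circ(\tau_{y,y,c})^{|D|!-1}$$
still sends $\theta(y,c)$ to $\theta(z,c)$, and it is the identity when $y=z$. Define
$$m'(x,y,z)=\tau'_{y,z,c}(\theta(x,c)),\qquad\text{where }c=m(x,y,z).$$
This is a composition of homomorphisms that respects $L$, so it is an $L$-solution. At each of $(x,x,z)$, $(z,x,x)$, and $(z,z,z)$, its value is $\theta(z,m(z,z,z))$. $\Box$

Let $f,g$ be linear combinations of the $Z_i$. A closed set $S$ is *regular* if no $g_T$ with $S_0\subseteq T\subseteq S$ vanishes identically over $\mathbf K_S$. A *resolution* of $(f,g)$ assigns a partition $\Lambda_U$ to each Mal'tsev set $U$ so that
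$$f_\lambda g_S=f_Sg_\lambda\ \text{ over }\mathbf K_S\qquad\text{for all regular }S\text{ and all }\lambda\in\Lambda_{U(S)}.\tag{1}$$
By Lemma 2.1(b), we can list all resolutions.

Given an instance $\mathbf A$ with support $S$, Lemma 4.1 lets us find $U=U(S)$ and a lift to $\mathbf K_U$ without knowing $S$. If $S$ is regular, then (1) gives $f(\mathbf A)/g(\mathbf A)=f_\lambda(\mathbf A)/g_\lambda(\mathbf A)$ whenever both denominators are nonzero.

**Proposition 4.3.** *If $f/g$ is accessible, the partitions into classes of $\sim_U$ form a resolution.*

**Proof.** We prove (1) by induction on $|S|$. If $S$ is Mal'tsev, it is Lemma 2.2. Otherwise, $T=S^\triangle$ is closed and $U(S)\subseteq T\subsetneq S$. Thus $U(T)=U(S)$. The set $T$ is regular, since instances over $\mathbf K_S$ are also instances over $\mathbf K_T$.

Over $\mathbf K_S$, Lemmas 2.2 and 4.2 give $f_Tg_S=f_Sg_T$, and induction gives $f_\lambda g_T=f_Tg_\lambda$. Hence $g_T(f_\lambda g_S-f_Sg_\lambda)=0$. These functions lie in the integral domain $\mathbb Q[\Gamma]$ of Lemma 2.2, and $g_T\ne0$ by regularity. $\Box$

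## 5 The complexity of a single quotient

A *pair* $(\mathbf K,L,L')$ consists of a base and two lists that have sections. Its *value* is the function $Z_L/Z_{L'}$.

**Theorem 5.1.** *There is a property of pairs, called tameness, that is decidable given $\mathbf D$ and the pair and does not depend on $\mathcal O$, such that:*

- *the value of a tame pair is computable in polynomial time;*
- *every pair with accessible value is tame.*

The algorithm alternates between pairs and *pinned pairs* $(\mathbf K,L,s,t)$, where $s,t$ are sections of $L$. The value of a pinned pair is $Z_{L^s}/Z_{L^t}$. We call an object of either kind accessible when its value is.

The *$L$-width* of an instance is the largest number of values that a single element takes under its $L$-solutions. A pair is *$d$-solvable* if its value can be computed in polynomial time on instances whose $L$-width and $L'$-width are at most $d$. A pinned pair is *$d$-solvable* if its value can be computed in polynomial time on those $(\mathbf A,P)$ for which $\mathbf A$ has $L$-width at most $d$. Widths are used only in the analysis, and the algorithm never computes them.

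**Lemma 5.2.** *From a pair one can compute a finite set of plans, each with finitely many pinned pairs as its successors, such that:*

(i) *if all successors of some plan are $d$-solvable, then so is the pair;*

(ii) *an accessible pair has a plan whose successors are all accessible.*

**Proof.** A plan for $(\mathbf K,L,L')$ begins with sections $s$ of $L$ and $s'$ of $L'$. For each $k\in K$, consider the base
$$\mathbf J=\mathbf K^\bullet\cup\{(k,2)\}\subseteq\mathbf K\times\{0,1,2\}.$$
Elements of colour $(k,2)$ are called *roots*. Let $E$ be the list that extends $L^s$ by $E(k,2)=L(k)$. For $c\in L(k)$, let $E_c$ extend $L^s$ by $E_c(k,2)=\{c\}$. Define $E'$ and $E'_c$ in the same way from $L'$ and $s'$.

Consider the family of all the $E_c$ and all the $E'_c$, with disjoint sets of indices. Put
$$f=\sum_cZ_{E_c},\qquad g=\sum_cZ_{E'_c}.$$
The lists $E_{s(k)}$ and $E'_{s'(k)}$ have sections, so every closed set is regular. For each $k$, the plan specifies the following.

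- A resolution of $(f,g)$. Whenever a Mal'tsev set $U$ contains $E_{s(k)}$ and $E'_{s'(k)}$, they must lie in a common block $\lambda_U$.
- For each such $U$ and each $E_c\in\lambda_U$, sections $x$ of $E_c$ and $y$ of $E_{s(k)}$ over $\mathbf J_U$. The pinned pair $(\mathbf J_U,E,x,y)$ is a successor.
- The corresponding sections and successor for each $E'_c\in\lambda_U$.

(i) Let $\mathbf A$ have elements $a_1,\dots,a_n$. Let $R_i$ be the value of $Z_{L^s}/Z_{L'^{\,s'}}$ when $a_1,\dots,a_i$ are marked. We want $R_0$, and $R_n=1$.

Take $k=p(a_i)$, and form $\mathbf A_i$ by marking $a_1,\dots,a_{i-1}$ and making $a_i$ a root. Then
$$R_{i-1}=\frac{f(\mathbf A_i)}{g(\mathbf A_i)},\qquad R_i=\frac{Z_{E_{s(k)}}(\mathbf A_i)}{Z_{E'_{s'(k)}}(\mathbf A_i)}.$$
Find $U=U(\operatorname{supp}\mathbf A_i)$ and lift $\mathbf A_i$ to $\mathbf J_U$. By (1),
$$\frac{R_{i-1}}{R_i}=\frac{\sum_{E_c\in\lambda_U}Z_{E_c}(\mathbf A_i)/Z_{E_{s(k)}}(\mathbf A_i)}{\sum_{E'_c\in\lambda_U}Z_{E'_c}(\mathbf A_i)/Z_{E'_{s'(k)}}(\mathbf A_i)}.\tag{2}$$
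Each summand is the value of a successor on $(\mathbf A_i,\{a_i\})$. Every $E$-solution of $\mathbf A_i$ is an $L$-solution of $\mathbf A$, and likewise for $E'$ and $L'$. So the widths are at most $d$, and we can compute (2) for each $i$.

(ii) Choose $s,s'$ by Lemma 2.3. The quotient $f/g$ reduces to $Z_{L^s}/Z_{L'^{\,s'}}$: merge all roots into one unmarked element of colour $k$, or add such an element if there are no roots. Use the resolution of Proposition 4.3. Marking the roots shows that $E_{s(k)}\sim_UE'_{s'(k)}$.

For $E_c\in\lambda_U$, apply Lemma 2.3 over $\mathbf J_U$. It gives sections $x,y$ for which $Z_{(E_c)^x}/Z_{(E_{s(k)})^y}$ is accessible. To compute $Z_{E^x}/Z_{E^y}$ from this, change the colour of each unmarked root from $((k,2),\bar d)$ to $((k,0),\bar d)$. The result is still an instance over $(\mathbf J_U)^\bullet$, and the former roots have the list $L(k)$, as required. The same argument applies to $E'_c$. $\Box$

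**Lemma 5.3.** *From a pinned pair one can compute a finite set of plans, each with finitely many pairs as its successors, such that:*

(i) *if $d\ge2$ and all successors of some plan are $(d-1)$-solvable, then the pinned pair is $d$-solvable;*

(ii) *an accessible pinned pair has a plan whose successors are all accessible.*

**Proof.** Let the pinned pair be $(\mathbf K,L,s,t)$, and put $\mathbf J=\mathbf K^{\bullet\bullet}$. Consider the family of lists $L^{r,t}$ indexed by $r\in[s]$, together with $L^{t,t}$ under an extra index $*$. Every support contains $*$. Call a closed set *nontrivial* if it differs from $\{*\}$, and *minimal* if it is minimal among the nontrivial closed sets.

A plan selects $r_S\in S\setminus\{*\}$ for each minimal $S$, subject to three conditions.

(a) Every minimal set is Mal'tsev.

(b) For each minimal $S$, we have $Z_{L^{r_S,t}}/Z_{L^{t,t}}=Z_{L^s}/Z_{L^t}$ over $\mathbf J_S$. The right side ignores $W$.

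(c) An instance $(\mathbf A,P,W)$ has nontrivial support whenever $M_r$ overlaps $M_t$ for some $r\in[s]$.

The successors are the pairs $(\mathbf J_S,L^{r_S,t},L^{t,t})$.

Lemma 2.1(b) lets us compute $[s]$ and check (b), and (a) is a finite check. For (c), it suffices to test one instance for each $r$, namely
$$\{(k,i,j,b,b'): b\in L^r(k,i),\ b'\in L^t(k,i),\ b=b'\text{ if }j=1\}\subseteq\mathbf J\times\mathbf D^2.$$
Indeed, $M_r$ overlaps $M_t$ on an instance exactly when that instance has a colour-preserving homomorphism to this one.

(i) Let $(\mathbf A,P)$ be given, where $\mathbf A$ has $L$-width at most $d$. By (a) and Lemma 4.1, we can test whether $(\mathbf A,P,W)$ has nontrivial support. This holds for $W=\emptyset$ and is preserved when $W$ shrinks. Greedily find a maximal such $W$, and lift the instance to $\mathbf J_S$ for a minimal $S$. By (b), it remains to evaluate the corresponding successor.

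We claim that both widths are now at most $d-1$. Elements of $W$ take only one value. For $a\notin W$, consider the set of its values under $L^{r_S,t}$-solutions and the set of its values under $L^{t,t}$-solutions. If these sets met, then $M_{r_S}$ and $M_t$ would overlap for $W\cup\{a\}$. By (c), this would contradict maximality. They are therefore disjoint nonempty subsets of a set of size at most $d$, which proves the claim.

(ii) We have $Z_{L^{r,t}}(\mathbf A,P,W)=M_r((t\circ p)|_W)$, and $M_t$ is positive in this coordinate. So any $r\in[s]$ with $M_r$ proportional to $M_t$ belongs to the support. Condition (c) now follows from Theorem 3.1.

Let $S$ be minimal. We claim that a single $r\in S\setminus\{*\}$ makes $M_r$ proportional to $M_t$ on all instances over $\mathbf J_S$. Otherwise, choose a counterexample for each $r$, and form the disjoint union of these and $\mathbf J_S$. Its support is $S$, so Theorem 3.1 applies. It gives an $r$, necessarily in $S\setminus\{*\}$, for which $M_r$ and $M_t$ are proportional on the union. These vectors are tensor products of the nonzero vectors of the summands. They are therefore proportional on every summand, a contradiction.

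Take this $r$ as $r_S$. Summing the coordinates shows that the constant of proportionality is $Z_{L^r}/Z_{L^t}=Z_{L^s}/Z_{L^t}$. This proves (b), and shows that the successor is accessible.

In other words, $r_S\sim_S*$. Since $*\in S^\triangle$, Lemma 4.2 gives $r_S\in S^\triangle$. Thus $S^\triangle$ is a nontrivial closed subset of $S$, so it equals $S$. This proves (a). $\Box$

**Proof** (Theorem 5.1). Call every pair *$1$-tame*. For $d\ge2$, call a pinned pair *$d$-tame* if it has a plan whose successors are all $(d-1)$-tame. Call a pair *$d$-tame* if it has a plan whose successors are all $d$-tame. A pair is *tame* if it is $|D|$-tame. This is a finite recursion, so tameness is decidable.

Every pair is $1$-solvable, since both counts equal $1$ when the widths are at most $1$. By induction, parts (i) of the two lemmas show that $d$-tame implies $d$-solvable. No width exceeds $|D|$, so the value of a tame pair is computable in polynomial time. By induction again, parts (ii) show that every accessible pair is $d$-tame for all $d$. $\Box$

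## 6 Complexity results

Let $f=\sum_{i\in I}\alpha_i\mathrm{Hom}(\cdot,\mathbf B_i)$ and $g=\sum_{i\in I}\beta_i\mathrm{Hom}(\cdot,\mathbf B_i)$, where the $\mathbf B_i$ are pairwise non-isomorphic. Let $\mathbf D$ be the disjoint union of the $\mathbf B_i$, with an isolated element added if this is empty. Over any base, the constant list $L_i=B_i$ satisfies $Z_i=\mathrm{Hom}(\cdot,\mathbf B_i)$.

We say that $(f,g)$ satisfies the *$\mathsf{QUOT}$-tractability condition* if the following holds for every $T\subseteq\{i:\beta_i\ne0\}$. Over the base $\mathbf K=\prod_{i\in T}\mathbf B_i$, there is a resolution of $(f,g)$ such that $(\mathbf K_U,L_i,L_j)$ is tame whenever $i,j$ lie in the same block of a partition $\Lambda_U$. Here the empty product is the one-element structure with all relations full.

**Theorem 6.1.** *Let $f,g$ be template parameters, and let $\mathbf C_1,\dots,\mathbf C_m$ be the constituents of $g$. If $(f,g)$ satisfies the $\mathsf{QUOT}$-tractability condition, then $\mathsf{QUOT}(f,g)$ is solvable in polynomial time with oracles for $\mathsf{CSP}(\mathbf C_1),\dots,\mathsf{CSP}(\mathbf C_m)$. Otherwise it is #P-hard. The condition is decidable.*

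**Proof.** Decidability follows from Lemma 2.1(b) and Theorem 5.1.

If $\mathsf{QUOT}(f,g)$ is not #P-hard, take it as $\mathcal O$. Then $f/g$ is accessible over every base. Proposition 4.3 and Theorem 5.1 show that the condition holds.

Now assume the condition, and let $g(\mathbf A)\ne0$. Use the oracles to determine $T=\{i:\beta_i\ne0,\ \mathrm{Hom}(\mathbf A,\mathbf B_i)>0\}$ and to find a homomorphism to each $\mathbf B_i$ with $i\in T$. This is the standard reduction from search to decision: add a copy of the core of $\mathbf B_i$, and identify the elements of $\mathbf A$ with elements of that copy one at a time.

Now $\mathbf A$ is an instance over $\mathbf K=\prod_{i\in T}\mathbf B_i$, and $T\subseteq S_0$. Let $S$ be its support. Every $T'$ with $S_0\subseteq T'\subseteq S$ has $g_{T'}(\mathbf A)=g(\mathbf A)\ne0$, so $S$ is regular.

Find $U=U(S)$ and lift $\mathbf A$ to $\mathbf K_U$. For each $\lambda\in\Lambda_U$, pick $j\in\lambda$. By tameness, we can compute $f_\lambda(\mathbf A)/Z_j(\mathbf A)$ and $g_\lambda(\mathbf A)/Z_j(\mathbf A)$. Since $g_U(\mathbf A)\ne0$, the second number is nonzero for some $\lambda$. By (1), the quotient of the two numbers is then $f(\mathbf A)/g(\mathbf A)$. $\Box$

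**Corollary 6.2.** *Suppose that $\mathsf{CSP}(\mathbf C)$ is in P for every constituent $\mathbf C$ of $g$. Then, for every template parameter $f$, the problem $\mathsf{QUOT}(f,g)$ is solvable in polynomial time or is #P-hard.*

When the denominator is a single count and must be tested for zero, the oracle is exactly what is needed.

**Corollary 6.3.** *Let $f$ be a template parameter and $\mathbf C$ a structure. Consider the problem of computing $f(\mathbf A)/\mathrm{Hom}(\mathbf A,\mathbf C)$, or reporting that the denominator is zero. It is either #P-hard or polynomial-time equivalent to $\mathsf{CSP}(\mathbf C)$.*

Bulatov [2] and Zhuk [19] proved that every $\mathsf{CSP}(\mathbf C)$ is in P or is NP-complete. Each problem in Corollary 6.3 is therefore solvable in polynomial time, equivalent to satisfiability, or #P-hard.

**Example 6.4.** The numbers of surjective homomorphisms and of condensations to $\mathbf C$ are template parameters [7, Propositions 2.1 and 2.2]. (A condensation is surjective on the universe and on each relation.) So Corollary 6.3 classifies the probability that a uniformly random homomorphism to $\mathbf C$ is surjective, and the probability that it is a condensation. All three cases occur for surjectivity.

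- Take the Boolean relation $x\ne y\wedge(z\vee w)$. Every homomorphism from an input with a tuple is surjective, and existence is a 2-SAT question. The probability is computable in polynomial time, although its numerator and denominator are each as hard as counting vertex covers.
- Take the ternary Boolean not-all-equal relation. Again every homomorphism from an input with a tuple is surjective, so the problem is equivalent to satisfiability.
- Take the triangle. On a connected bipartite graph with an edge, the probability is $1-6/\mathrm{Hom}(\mathbf A,\mathbf C)$. It is #P-hard, because counting 3-colourings of bipartite graphs is [13].

For many graphs the criterion has a simple form. Here a graph is a structure with one symmetric binary relation, with loops allowed. Let $\mathbf F_n$ be the complete graph on $n$ vertices with all loops. The *uniform blow-up* $\mathbf B\times\mathbf F_n$ replaces each vertex of $\mathbf B$ by $n$ copies.

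**Theorem 6.5.** *Let $\mathbf B,\mathbf C$ be connected non-bipartite graphs. If $\mathbf B\times\mathbf F_{|C|}\cong\mathbf C\times\mathbf F_{|B|}$, then $\mathrm{Hom}(\mathbf A,\mathbf B)/\mathrm{Hom}(\mathbf A,\mathbf C)=(|B|/|C|)^{|A|}$ whenever the quotient is defined. Otherwise, computing the quotient is #P-hard.*

**Proof.** The first statement follows by counting homomorphisms to both products.

Suppose the quotient is not #P-hard, and take it as $\mathcal O$. Let $\mathbf D=\mathbf B+\mathbf C$ and $\mathbf K=\mathbf B\times\mathbf C$, with constant lists $L=B$ and $L'=C$. Use the plan built in Lemma 5.2(ii). Choose an even $\ell>0$ such that, in both $\mathbf B$ and $\mathbf C$, any two vertices are joined by a walk of length $\ell$. The same then holds in $\mathbf K$.

Consider a block $\lambda_U$ occurring in (2). We claim that $E_c\in\lambda_U$ exactly when $c$ is a *twin* of $s(k)$, meaning that they have the same neighbours. If $c$ is a twin, then $Z_{E_c}=Z_{E_{s(k)}}$. So $E_c$ has a section and lies in $\lambda_U$.

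Conversely, let $E_c\in\lambda_U$. Let $N$ be the $\ell$-th power of the adjacency matrix of $\mathbf B$. It is positive semidefinite with positive entries, and two of its rows are proportional exactly when the vertices are twins. Given a connected multigraph $H$, colour its vertices $k$ and replace its edges by paths of length $\ell$. Mark $v_1$ and make $v_2$ a root. By the choice of $\ell$, we can extend the colouring along the paths and lift the result to $\mathbf J_U$. Hence $Z_N(H;s(k),c)/Z_N(H;s(k),s(k))$ is accessible. By Lemma 3.2, $c$ is a twin of $s(k)$.

The same claim holds in $\mathbf C$. The right side of (2) is thus a ratio of sizes of twin classes, which depends only on $k$. A single isolated vertex of colour $k$ shows that this ratio is $|B|/|C|$. So the quotient equals $(|B|/|C|)^{|A|}$ whenever $\mathbf A$ maps to $\mathbf K$.

It follows that $\mathbf B\times\mathbf F_{|C|}\times\mathbf K$ and $\mathbf C\times\mathbf F_{|B|}\times\mathbf K$ receive equally many homomorphisms from every structure. They are therefore isomorphic [15]. Lovász [16] proved that a non-bipartite factor can be cancelled from an isomorphism between direct products of graphs. The graph $\mathbf K$ is non-bipartite, which finishes the proof. $\Box$

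Taking $g=1$ in Theorem 6.1 gives a decidable dichotomy for every template parameter. This recovers the dichotomy of Bulatov [1] and of Dyer and Richerby [10], and the two dichotomies that Chen [7] derived from it, with a differently phrased criterion. None of these dichotomies is used in our proof.

Other extensions of those results treat complex weights [6, 14], surjective counts for graphs [11], and running times for linear combinations [8]. All of these concern sums. For quotients, the closest work we know is that of Sinclair and Srivastava [18] and of Schulman, Sinclair, and Srivastava [17]. They prove #P-hardness of averages in particular models of statistical physics, where cancellation between numerator and denominator is also the obstacle.

Two questions remain open. We do not know whether the oracles in Theorem 6.1 can be dropped when the denominator is promised to be nonzero. We also do not know whether every quotient satisfying the tractability condition can be rewritten as a quotient of two template parameters that are each computable in polynomial time.
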